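# Variance Reduction with Logarithmically Many Risk Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced solvers for the Cox partial likelihood replace the sum over all risk sets by a mini-batch, corrected so as to be exact to first order at an anchor point. We ask how many risk sets the mini-batch needs if it is to stand in for the likelihood on the whole parameter space, and not just for one gradient step.

The question has an exact answer. A weighted mini-batch reproduces the nonlinear part of the likelihood within a given factor, at every score vector, if and only if it reproduces the Breslow estimator at the anchor within that factor. The smallest one is a geometric grid of the cumulative hazard. For a factor two it has $O(\log n_{\rm pat}+\omega)$ elements in any dimension, where $n_{\rm pat}$ is the number of patients and $\omega$ is the range of the scores.

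We derive an algorithm whose phases are Poisson regressions with $b$ intercepts. For any convex penalty, it converges to the exact optimal value at the global linear rate $1-e^{-L/b}$, where $L=O(\log n_{\rm pat}+\omega)$ and $\omega$ is measured at the solution. No condition number appears, and strong convexity is not needed. Up to the constant in the exponent, no smooth empirical risk with $b$ nuisance parameters models the likelihood better in the worst case.

**Keywords.** Convex Optimization, Variance Reduction, Survival Analysis, Sparsification, Poisson Regression

## 1 Introduction

The model of Cox (1972) is routinely fitted to large cohorts with many covariates. The data consist of a feature vector $x_j\in\mathbb R^d$, an observed time $y_j$ and a failure indicator $\delta_j\in\{0,1\}$ for each patient $j=1,\dots,n_{\rm pat}$. Number the failures $i=1,\dots,n$ by increasing time, and let $R_i$ be the set of patients whose observed time is at least that of failure $i$. These risk sets are nested:
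$$R_1\supseteq R_2\supseteq\dots\supseteq R_n\ne\emptyset,\qquad R_{n+1}:=\emptyset .$$
Ties are allowed. Patients outside $R_1$ play no role and are discarded, and we take $n_{\rm pat}\ge3$.

Let $X$ be the matrix with rows $x_j^\top$. The negative partial log-likelihood is
$$f(\theta)=\frac1n\big(g(X\theta)-\delta^\top X\theta\big),\qquad g=\sum_{i=1}^n g_i,\qquad g_i=\log S_i,\qquad S_i(\eta)=\sum_{j\in R_i}e^{\eta_j}.\tag{1}$$
The goal is to minimize $F=f+h$ for a convex penalty $h$.

Achab, Guilloux, Gaïffas and Bacry (2015) point out that this problem lies outside empirical risk minimization (ERM), since each $g_i$ involves a whole risk set. Their hybrid solver starts with MCMC approximations and finishes with variance-reduced steps on uniform mini-batches of risk sets. They stress the importance of the mini-batch size, and use $0.1n$ or $0.01n$.

Such a step is a gradient step on a model of $g$. Given an *anchor* $z\in\mathbb R^{n_{\rm pat}}$, write
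$$t_z(\eta)=g(z)+\nabla g(z)^\top(\eta-z),\qquad D_i(\eta,z)=g_i(\eta)-g_i(z)-\nabla g_i(z)^\top(\eta-z)\ge0 .$$
Then $g=t_z+D(\cdot,z)$, where $D=\sum_iD_i$. A *mini-batch* is a vector of weights $m\in\mathbb R_+^n$, and its *size* is its number of nonzero entries. It defines the model
$$g^m_z=t_z+D^m(\cdot,z),\qquad D^m=\sum_{i=1}^n m_iD_i .\tag{2}$$
The gradient of this model is the usual variance-reduced direction $\sum_i m_i(\nabla g_i(\eta)-\nabla g_i(z))+\nabla g(z)$.

We ask when the model can be trusted everywhere. For $\alpha\in(0,1)$, call the mini-batch *$\alpha$-faithful at $z$* if
$$\alpha D(\eta,z)\le D^m(\eta,z)\le D(\eta,z)\qquad\text{for all }\eta\in\mathbb R^{n_{\rm pat}}.\tag{3}$$
How small can a faithful mini-batch be?

In ERM, where $g_i$ is a strictly convex function of $\eta_i$ alone, (3) forces $m_i\ge\alpha$ for every $i$, so nothing can be dropped. For the Cox model, the overlap that makes the risk sets expensive also makes nearly all of them redundant. We find the smallest faithful mini-batch for every dataset and every anchor. We then show that minimizing such models a logarithmic number of times solves the original problem to high accuracy.

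For example, take a million patients and $10^5$ failures, with fitted scores of range at most $10$. Then 53 risk sets per phase suffice to halve the error bound at each phase, whatever the design matrix and the convex penalty.

## 2 Comparison with previous work

**Mini-batches.** Mini-batch versions of SVRG (Johnson and Zhang, 2013; Xiao and Zhang, 2014) take one step per mini-batch, and their rates depend on a condition number (Nitanda, 2014). The idea of fully minimizing a gradient-corrected subsample appears in DANE (Shamir et al., 2014). Analyses based on relative smoothness (Lu et al., 2018) compare the Hessians of the model and of the objective at every point. Here they need only be compared at the anchor.

**Poisson regression and grouped risk sets.** The partial likelihood is a profiled Poisson likelihood with one intercept per failure time (Whitehead, 1980; Johansen, 1983). Using fewer intercepts, as in piecewise exponential models (Holford, 1980), changes the estimator.

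The closest work we know is that of Iashchinskaia and Gladin (2026). They group risk sets of similar cardinality and assume a lower bound on the curvature. When all risk sets contain a fixed fraction of the patients, their bound on the displacement of the minimizer is of order $b^{-2}$ for $b$ groups. Its constant involves ratios of risk weights, which can be exponential in the range of the scores. Our number of risk sets does not depend on the accuracy or on the curvature, and it is linear in that range. Their method avoids full passes over the data, which ours does not.

**Sparsification and refinement.** Iterative refinement (Adil et al., 2019) turns a multiplicative approximation of a Bregman divergence into linear convergence. Jambulapati et al. (2024) combine it with sparsifiers of size nearly linear in $d$ for generalized linear models. Their sparsifiers require approximately symmetric losses, and their refinement lemma requires a divergence that grows superlinearly. The divergence $D$ can be very asymmetric and grows only linearly, so we need a different argument.

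**Borrowed tools.** Geometric grids are a classical way to approximate monotone functions (Birgé, 1987). The quadratic version of Lemma A.1 is related to the expression of Fisher information through the hazard rate (Efron and Johnstone, 1990). For $\xi=0$, formula (5) below is the closed-form fit of quasi-independence in a triangular table (Bishop and Fienberg, 1969), or the product-limit formula of Lynden-Bell (1971). The convex conjugate of the Cox loss was computed by Wilson et al. (2021). Measuring progress with lower models follows the estimate sequences of Nesterov (2004).

## 3 An algorithm with deterministic mini-batches

We call the algorithm BVR, for Breslow variance reduction. It uses two routines, Select and Anchor, neither of which reads the features.

### 3.1 BVR: a meta-algorithm

> **Algorithm 1 (BVR).**
> **Require:** a size $b\ge1$, a bound $B\ge1$, a number of phases $K$, a point $\theta^0$ and $v^0\in\partial h(\theta^0)$.
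>
> Set $L=B+1+\log n$, $\ \alpha=e^{-L/b}$, $\ \rho=1-\alpha$ and $z^0=X\theta^0$. For $k=1,\dots,K$:
>
> 1. Set $z=z^{k-1}$ and $m=\mathrm{Select}(z,\alpha)$.
> 2. Set $s^{k-1}=\frac1nX^\top(\nabla g(z)-\delta)+v^{k-1}$.
> 3. Define $\tilde f_k(\theta)=\frac1n\big(g_z^m(X\theta)-\delta^\top X\theta\big)$ and $\Phi_k(\theta)=\tilde f_k(\theta)+h(\theta)-\rho\,\theta^\top s^{k-1}$.
> 4. Minimize $\Phi_k$, obtaining a point $\theta^k$ and a residual $p^k\in\partial\Phi_k(\theta^k)$. An exact solve has $p^k=0$.
> 5. Set $v^k=p^k+\rho s^{k-1}-\nabla\tilde f_k(\theta^k)$, which belongs to $\partial h(\theta^k)$.
> 6. Set $w^k=\nabla g_z^m(X\theta^k)$ and $z^k=\mathrm{Anchor}(w^k,B)$.
>
> **Return:** $\theta^K$.

Line 6 is the essential departure from SVRG. The new anchor is not $X\theta^k$, and it need not lie in the column space of $X$. Up to a safeguard, it is a score vector at which the true gradient equals the gradient just produced by the model.

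### 3.2 Choice of Select

The Breslow estimator of the cumulative hazard and its mini-batch version are
$$\Lambda_i(z)=\sum_{l\le i}\frac1{S_l(z)},\qquad \Lambda^m_i(z)=\sum_{l\le i}\frac{m_l}{S_l(z)} .$$
Let $I=\{i: R_i\ne R_{i+1},\ |R_i|\ge2\}$. This set keeps one index per distinct failure time, and omits a risk set made of a single patient.

> **Algorithm 2 (Select).** **Require:** $z$ and $\alpha$.
>
> Set $i_1=\min I$. As long as possible, let $i_{a+1}$ be the smallest $i\in I$ with $\alpha\Lambda_i(z)>\Lambda_{i_a}(z)$.
>
> **Return:** $m_{i_a}=S_{i_a}(z)\big(\Lambda_{i_a}(z)-\Lambda_{i_{a-1}}(z)\big)$, with $\Lambda_{i_0}=0$, and $m_i=0$ elsewhere.

By construction,
$$\Lambda_i^m(z)=\Lambda_{i_a}(z)\le\Lambda_i(z),\tag{4}$$
where $i_a$ is the last selected index not exceeding $i$, and $\Lambda_i^m(z)=0$ for $i<i_1$. Note also that $R_{i_1}=R_1$.

### 3.3 Choice of Anchor

Let $r(j)=\max\{i:j\in R_i\}$. Fix a patient $j_*\in R_n$ and define the convex function
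$$q(\eta)=\log S_1(\eta)-\eta_{j_*}.$$
Since $S_1/S_n\le e^{q}$, a bound on $q$ limits the growth of the Breslow estimator, and hence the size of the next mini-batch.

> **Algorithm 3 (Anchor).** **Require:** $w$ and $B$.
>
> Set $c_i=i-\sum_{j\notin R_{i+1}}w_j$. For $\xi\ge0$, define $z(\xi)$ by
> $$A_1=1+\xi,\qquad A_{i+1}=A_i\Big(1+\frac1{c_i+\xi}\Big)\quad(i<n),\qquad e^{z_j(\xi)}=\frac{w_j+\xi\mathbf 1_{j=j_*}}{A_{r(j)}} .\tag{5}$$
> **Return:** $z(0)$ if $q(z(0))\le B+1$. Otherwise return $z(\xi)$ for some $\xi>0$ with $B\le q(z(\xi))\le B+1$, found by bisection.

## 4 Theoretical guarantees

**Notations.** Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm. The gradient $\nabla g_i(z)$ is the probability vector $\pi^i_z(j)=\mathbf 1_{j\in R_i}e^{z_j}/S_i(z)$, and $u^\top\nabla^2g_i(z)u$ is the variance of $u$ under $\pi_z^i$. In particular, $\nabla g(z)_j=e^{z_j}\Lambda_{r(j)}(z)$.

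**Assumptions.** The convergence result uses the following assumption, which places no restriction on the intermediate iterates.

**A1.** The penalty $h$ is proper, closed and convex, $F$ has a minimizer $\theta^*$, and $B\ge\max\{1,\,q(X\theta^0),\,q(X\theta^*)\}$.

**Theorems.** The first result reduces (3), a statement about all score vectors, to at most $n$ pairs of scalar inequalities.

**Theorem 4.1.** *For any dataset, anchor $z$, mini-batch $m$ and $\alpha\in(0,1)$, the following are equivalent.*

*(a) The mini-batch is $\alpha$-faithful at $z$.*

*(b) $\alpha\nabla^2g(z)\preceq\sum_im_i\nabla^2g_i(z)\preceq\nabla^2g(z)$.*

*(c) $\alpha\Lambda_i(z)\le\Lambda_i^m(z)\le\Lambda_i(z)$ for all $i\in I$.*

**Corollary 4.2.** *Algorithm 2 returns an $\alpha$-faithful mini-batch of the smallest possible size $b^*$, and*
$$b^*\le\max\left\{1,\ \left\lceil\frac{\log\big(nS_1(z)/S_n(z)\big)}{\log(1/\alpha)}\right\rceil\right\}.$$
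*If the failure times are distinct, $|R_n|\ge2$ and $\alpha=1/2$, then also $b^*\ge\log_2(n+2)-1$.*

Condition (c) is sufficient for (3) to hold at all $\eta=X\theta$, for any design. It is also necessary when $X$ has rank $n_{\rm pat}$, as is typical of gene expression data. Without ties, (c) requires the first risk set to be in the mini-batch. A uniform sample of $0.1n$ risk sets therefore fails to be faithful with probability at least $0.9$, however it is reweighted.

*Remark 1 (Likelihood ratios).* Let $\hat\theta$ minimize $f$ and take $z=X\hat\theta$. Then $D(X\theta,z)=n(f(\theta)-f(\hat\theta))$. A single faithful mini-batch thus reproduces, within the factor $\alpha$, the likelihood ratio statistic of every submodel.

**Theorem 4.3.** *Under A1, every phase of Algorithm 1 uses at most $b$ risk sets, and*
$$F(\theta^K)-F(\theta^*)\le\frac{\rho^K}{1-\rho}\Big(\Delta_0+\sum_{k=1}^K\frac{E_k}{\rho^{k}}\Big),\qquad \rho=1-e^{-L/b}\le\frac Lb .\tag{6}$$
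*Here $\Delta_0=F(\theta^*)-F(\theta^0)-(\theta^*-\theta^0)^\top s^0$, and $E_k=(\theta^k-\theta^*)^\top p^k$ vanishes for exact solves. If the set of minimizers of $F$ is bounded, every $\Phi_k$ attains its minimum.*

Suppose that $h$ is minimal at $0$, and start from $\theta^0=v^0=0$. Let $\omega\ge1$ bound the range $\max_jx_j^\top\theta^*-\min_jx_j^\top\theta^*$ of the fitted scores. With exact solves, the choice
$$B=\omega+\log n_{\rm pat},\qquad b=\left\lceil\frac{\omega+1+\log(n\,n_{\rm pat})}{\log2}\right\rceil\tag{7}$$
gives
$$F(\theta^K)-F(\theta^*)\le2^{1-K}\omega .\tag{8}$$
The design and the penalty enter this bound only through $\omega$. It covers the Lasso, ridge and elastic net, as well as the unpenalized estimator when it exists.

In the example of the introduction, $L\approx36.3$ and (7) gives $b=53$. A budget of $b=0.01n$ would give $\rho<0.036$.

*Remark 2 (Unknown range).* One need not know $\omega$. Fix $\alpha=\rho=1/2$ and call Anchor with $B_k=k+\log n_{\rm pat}$ in phase $k$. That phase then uses at most $\lceil(k+\log(n\,n_{\rm pat}))/\log2\rceil$ risk sets. The bound (8) is multiplied by $1+2^{\omega+1}$, which costs $\omega+O(1)$ additional phases.

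One might hope to do better with models that are not built from risk sets. A general empirical risk with $b$ nuisance parameters has the form
$$G(\eta)=\min_{\beta\in\mathbb R^b}\sum_j\varphi_j(\eta_j,\beta).$$
Suppose that the $\varphi_j$ are convex and $C^2$, and that the Hessian in $\beta$ is invertible at the minimum. By the Schur complement formula, $\nabla^2G$ is then a diagonal matrix plus a matrix of rank at most $b$. Diagonal approximations of the Hessian, as in `coxnet` (Simon et al., 2011), also have this form. The next result shows that such models cannot do much better, even locally.

**Theorem 4.4.** *Let $b\ge1$ and $B\ge(2b+2)\log2$. There are a dataset with $n=2b+1$ and an anchor $z$ with $q(z)\le B$ for which the following holds. If $W$ is diagonal, $V$ is symmetric of rank at most $b$, and*
$$\alpha\nabla^2g(z)\preceq W+V\preceq\nabla^2g(z),$$
*then $\alpha\le32\,e^{-B/(2b)}$. For infinitely many values of $n_{\rm pat}$, the same conclusion holds with $z=0$ and $B=\log n_{\rm pat}$.*

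For $n$ and $B$ as in the theorem we have $L\le2B$, so Select attains $\alpha=e^{-2B/b}$ with at most $b$ risk sets. The exponent is therefore sharp up to a factor four. In particular, both $\omega$ and $\log n_{\rm pat}$ are needed in (7) to obtain a constant-factor model.

Finally, Algorithm 3 is well defined and cheap.

**Proposition 4.5.** *Let $m=\mathrm{Select}(z,\alpha)$ and $w=\nabla g_z^m(\eta)$, for arbitrary $z$ and $\eta$. Then $w/n$ is a probability vector with positive entries. For $B\ge1$, $\mathrm{Anchor}(w,B)$ takes $O(n_{\rm pat}\log(n_{\rm pat}B))$ operations, and its output $z'=z(\xi)$ satisfies*
$$w=\nabla g(z')+\xi\nabla q(z'),\qquad q(z')\le B+1,\qquad0\le\xi\le n/B,\tag{9}$$
*with $q(z')\ge B$ whenever $\xi>0$.*

## 5 Numerical cost

**A phase is an ERM problem.** Up to an additive constant,
$$\sum_a m_{i_a}g_{i_a}(X\theta)=\min_{\beta}\Big\{\sum_{j=1}^{n_{\rm pat}}\ \sum_{a:\,j\in R_{i_a}}e^{x_j^\top\theta+\beta_a}-\sum_am_{i_a}\beta_a\Big\}.$$
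Apart from $h$, all other terms of $\Phi_k$ are affine. Line 4 is thus a penalized Poisson regression with at most $b$ intercepts and a modified linear term. Any solver for such problems can be used.

**Sparse features.** Coordinate descent on $F$ needs cumulative sums, which cost $O(n_{\rm pat})$ per coordinate (Simon et al., 2011; Liu et al., 2024). Mittal et al. (2014) exploit sparsity, but changing one score can still alter all $n$ sums $S_i$.

For $\Phi_k$ it is enough to store the numbers $e^{x_j^\top\theta}$ and their totals over the at most $b$ groups of patients delimited by the selected risk sets. Computing a partial derivative and updating a coordinate whose column has $\sigma$ nonzero entries then costs $O(\sigma+b)$. Let ${\rm nnz}(X)$ be the number of nonzero entries of $X$, and count exponentials and logarithms as single operations.

**Corollary 5.1.** *Let $X$ have entries in $[-1,1]$, and let $h=\lambda\|\cdot\|_1+\frac\mu2\|\cdot\|^2$ with $\lambda\ge0$ and $0<\mu\le1$. Let $\varepsilon\in(0,1)$. Algorithm 1, with the choice (7) and randomized coordinate descent in line 4, returns $\theta$ with $F(\theta)-F(\theta^*)\le\varepsilon$. Once the times are sorted, its expected number of operations is*
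$$O\left(\frac{{\rm nnz}(X)+n_{\rm pat}+db}{\mu}\ \log^2\frac{n_{\rm pat}\,d\,\omega}{\mu\varepsilon}\right).$$

The same coordinate method applied directly to $F$, with cumulative sums, has the bound $n_{\rm pat}d/\mu$ up to logarithmic factors.

## 6 Conclusion

Whether a mini-batch models the Cox partial likelihood globally is decided by its Breslow estimator. This gives the exact optimal size. Together with a product-limit update of the anchor, it reduces the penalized Cox problem to logarithmically many Poisson regressions with few intercepts.

The results are theoretical, and we have not tested BVR on data. The lower bounds concern the quality of a single model, and leave open whether varying much smaller mini-batches across phases could be faster. Delayed entry, where the risk sets are no longer nested, is also open.

## A Proofs

### A.1 Proof of Proposition 4.5

*Positivity.* We have $w=\sum_lm_l\pi^l_\eta+\sum_l(1-m_l)\pi^l_z$. Hence $\sum_jw_j=n$ and
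$$w_j=e^{\eta_j}\Lambda^m_{r(j)}(\eta)+e^{z_j}\big(\Lambda_{r(j)}(z)-\Lambda^m_{r(j)}(z)\big).$$
The second term is nonnegative by (4). The first is positive because $r(j)\ge i_1$.

The mass that $\pi^l$ puts outside $R_{i+1}$ is $1-S_{i+1}/S_l$ if $l\le i$, and zero otherwise. Therefore
$$c_i=\Lambda_i^m(\eta)S_{i+1}(\eta)+\big(\Lambda_i(z)-\Lambda^m_i(z)\big)S_{i+1}(z).$$
Let $1\le i<n$. Both terms are nonnegative, the first is positive if $i\ge i_1$, and the second is positive if $i<i_1$. So $c_i>0$, and (5) makes sense for all $\xi\ge0$. Also $c_0=c_n=0$.

*The gradient identity.* Put $z'=z(\xi)$ and $T_i=(1+c_{i-1}+\xi)/A_i$. For $i<n$, (5) gives $T_{i+1}=(c_i+\xi)/A_i$. Since $1+c_{i-1}-c_i=\sum_{r(j)=i}w_j$, we obtain
$$T_i-T_{i+1}=\sum_{r(j)=i}e^{z'_j}\quad(i<n),\qquad T_n=\sum_{r(j)=n}e^{z'_j}.$$
Thus $S_i(z')=T_i$, and in particular $S_1(z')=1$. Moreover $A_{i+1}-A_i=1/T_{i+1}$, so $A_i=\Lambda_i(z')+\xi$. The last equation in (5) now reads
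$$w_j+\xi\mathbf 1_{j=j_*}=e^{z'_j}\big(\Lambda_{r(j)}(z')+\xi\big)=\nabla g(z')_j+\xi\pi^1_{z'}(j).$$
This is the identity in (9).

*Bisection.* Since $S_1(z')=1$,
$$Q(\xi):=q(z(\xi))=\log\frac{1+\xi}{w_{j_*}+\xi}+\sum_{i<n}\log\frac{1+c_i+\xi}{c_i+\xi}.$$
Each of these $n$ terms is at most $1/\xi$ and is $1$-Lipschitz in $\log\xi$. Hence $Q(n/B)\le B$, and $Q(\xi)\ge B$ implies $\xi\le n/B$.

Suppose that $Q(0)>B+1$. Put $\tau=e^{-B}/(2n)$ and $\xi_0=\tau/n$. We claim that $Q(\xi_0)\ge B$.

- If $w_{j_*}$ and all $c_i$ with $1\le i<n$ exceed $\tau$, each term decreases by at most $\xi_0/\tau=1/n$ between $0$ and $\xi_0$.
- Otherwise one term of $Q(\xi_0)$ is at least $\log(1/(2\tau))=B+\log n$. The first term is always at least $-\log n$, and the others are nonnegative.

This proves the claim. Bisect $\log\xi$ between $\log\xi_0$ and $\log(n/B)$, keeping $Q\ge B$ at the left endpoint and $Q\le B$ at the right endpoint. After $O(\log(n_{\rm pat}B))$ steps the interval has length at most $1/n$. Its left endpoint then satisfies $B\le Q\le B+1$. ∎

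### A.2 Preliminaries to the proof of Theorem 4.1

**Lemma A.1.** *For all $\eta$ and $z$ there are numbers $\kappa_i\ge0$, $i\in I$, such that for every mini-batch $m$,*
$$D^m(\eta,z)=\sum_{i\in I}\kappa_i\,\Lambda_i^m(z).$$

*Proof.* Put $u=\eta-z$ and $\phi(t)=e^t-1-t\ge0$. Define
$$\Psi_i=\min_{c\in\mathbb R}\sum_{j\in R_i}e^{z_j}\phi(u_j-c),\qquad\Psi_{n+1}=0 .$$
The minimum is attained at $c=g_i(\eta)-g_i(z)$, and substituting gives $\Psi_i=S_i(z)D_i(\eta,z)$.

The summands are nonnegative and $R_i\supseteq R_{i+1}$, so $\kappa_i:=\Psi_i-\Psi_{i+1}\ge0$. If $R_i=R_{i+1}$ or $|R_i|=1$, then $\kappa_i=0$. With $\Lambda_0^m=0$, summation by parts yields
$$D^m(\eta,z)=\sum_{i=1}^n\big(\Lambda_i^m(z)-\Lambda_{i-1}^m(z)\big)\Psi_i=\sum_{i\in I}\kappa_i\Lambda_i^m(z).\qquad∎$$

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* To see that (c) implies (a), apply Lemma A.1 to $m$ and to the weights $(1,\dots,1)$, and compare term by term. A second-order expansion at $\eta=z$ shows that (a) implies (b).

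Assume (b), and fix $i\in I$ and $j_0\in R_i\setminus R_{i+1}$. Let $u$ equal $0$ outside $R_i$ and $1$ on $R_i\setminus\{j_0\}$, and choose $u_{j_0}$ so that $\sum_je^{z_j}u_j=0$. Put $U=\sum_je^{z_j}u_j^2$, which is positive because $|R_i|\ge2$.

For $l\le i$, the vector $u$ has mean zero and variance $U/S_l(z)$ under $\pi_z^l$. For $l>i$ it is constant on $R_l$, so its variance is zero. Evaluating (b) at $u$ gives
$$\alpha U\Lambda_i(z)\le U\Lambda_i^m(z)\le U\Lambda_i(z),$$
which is (c). ∎

*Proof of Corollary 4.2.* We omit the argument $z$. By (4) and the selection rule, the output of Algorithm 2 satisfies (c).

Let $b^*$ be its size. The intervals $[\alpha\Lambda_{i_a},\Lambda_{i_a}]$, $a\le b^*$, are pairwise disjoint and do not contain $0$. By (c), the partial sums $\Lambda^{m'}_i$ of any faithful mini-batch $m'$ visit all of them. So $m'$ has at least $b^*$ nonzero entries.

If $b^*\ge2$, then $\alpha^{-(b^*-1)}<\Lambda_n/\Lambda_1\le nS_1/S_n$. This gives the upper bound.

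In the last statement, $I=\{1,\dots,n\}$. The increments $1/S_i$ are nondecreasing, so $\Lambda_i/i$ is nondecreasing and $\Lambda_{2i+1}>2\Lambda_i$ whenever $2i+1\le n$. Hence $i_{a+1}\le2i_a+1$ and $n\le2i_{b^*}$. It follows that $i_a\le2^a-1$ and $n\le2^{b^*+1}-2$. ∎

### A.4 Proof of Theorem 4.3

By A1 and Proposition 4.5, every anchor satisfies $q(z^k)\le B+1$, so $nS_1(z^k)/S_n(z^k)\le e^L$. Since $\log(1/\alpha)=L/b$, Corollary 4.2 shows that each mini-batch is $\alpha$-faithful and has size at most $b$.

For $k\ge0$, define the affine function
$$\ell_k(\theta)=\frac1n\big(t_{z^k}(X\theta)-\delta^\top X\theta\big)+h(\theta^k)+(\theta-\theta^k)^\top v^k .$$
Its slope is $s^k$, and $\ell_k\le F$ by convexity. Put $\Delta_k=F(\theta^*)-\ell_k(\theta^*)\ge0$, which agrees with the statement for $k=0$. Fix a phase $k\ge1$, with anchor $z=z^{k-1}$ and mini-batch $m$.

*The lower half of (3).* It says that $g_z^m\ge\alpha g+\rho t_z$. Together with the subgradient inequality for $h$ at $\theta^{k-1}$, it gives
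$$\tilde f_k+h\ge\alpha F+\rho\,\ell_{k-1}.\tag{10}$$
In particular, $\Phi_k$ is bounded below by $\alpha F$ plus a constant. If the set of minimizers of $F$ is bounded, then $F$ has bounded sublevel sets. So does $\Phi_k$, which therefore attains its minimum.

*The upper half of (3).* The function $g_z^m$ is convex and lies below $g$ on all of $\mathbb R^{n_{\rm pat}}$. Its tangent at $X\theta^k$,
$$t(\eta)=g_z^m(X\theta^k)+(\eta-X\theta^k)^\top w^k,$$
therefore satisfies $t(z^k)\le g(z^k)$. Put $\eta^*=X\theta^*$. Using (9) and then the convexity of $q$,
$$\begin{aligned}
t(\eta^*)&=t(z^k)+(\eta^*-z^k)^\top w^k\\
&\le t_{z^k}(\eta^*)+\xi\,(\eta^*-z^k)^\top\nabla q(z^k)\\
&\le t_{z^k}(\eta^*)+\xi\big(q(\eta^*)-q(z^k)\big).
\end{aligned}$$
Either $\xi=0$, or $q(z^k)\ge B$ and $\xi\le n/B$. In both cases
$$t(\eta^*)\le t_{z^k}(\eta^*)+n\chi,\qquad\chi=\big(q(\eta^*)/B-1\big)_+ .\tag{11}$$
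Under A1 we have $\chi=0$. We keep this term for Remark 2.

*The recursion.* Apply (11), then line 5 of Algorithm 1, then (10) at $\theta^k$:
$$\begin{aligned}
\ell_k(\theta^*)+\chi&\ge\tilde f_k(\theta^k)+h(\theta^k)+(\theta^*-\theta^k)^\top\big(\nabla\tilde f_k(\theta^k)+v^k\big)\\
&=\tilde f_k(\theta^k)+h(\theta^k)+\rho\,(\theta^*-\theta^k)^\top s^{k-1}-E_k\\
&\ge\alpha F(\theta^k)+\rho\,\ell_{k-1}(\theta^*)-E_k .
\end{aligned}$$
Subtracting from $F(\theta^*)=(\alpha+\rho)F(\theta^*)$ gives
$$\Delta_k+\alpha\big(F(\theta^k)-F(\theta^*)\big)\le\rho\Delta_{k-1}+E_k+\chi .\tag{12}$$
Both terms on the left are nonnegative, so iterating (12) with $\chi=0$ proves (6). ∎

*Proof of (8) and Remark 2.* We have $q(0)=\log n_{\rm pat}$ and $q(\eta^*)\le\omega+\log n_{\rm pat}$. Hence (7) ensures A1 and $\rho\le1/2$. Since $\delta/n$ and $\nabla g(0)/n$ are probability vectors,
$$\Delta_0\le\frac1n\big(\delta-\nabla g(0)\big)^\top\eta^*\le\omega .$$
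This proves (8).

The derivation of (12) remains valid when $B$ depends on the phase. With $B_k=k+\log n_{\rm pat}$, the extra term in phase $k$ is at most $(\omega-k)_+$, and $\sum_{k\ge1}2^k(\omega-k)_+\le\omega2^{\omega+1}$. The bound on the size follows from Corollary 4.2 and $q(z^{k-1})\le k+\log n_{\rm pat}$. ∎

### A.5 Proof of Theorem 4.4

Let $n=2b+1$ and $\gamma\ge2$. Split the patients into groups $C_1,\dots,C_n$ of even cardinality. The patients of $C_l$ have observed time $l$, and exactly one of them fails. They have equal scores, with $\sum_{j\in C_l}e^{z_j}=2\gamma^{n-l}$. We use two versions of this construction.

- In the first, $|C_l|=2$ and $\gamma=(e^B/4)^{1/(2b)}$. Then $z_{j_*}=0$ and $q(z)\le\log(4\gamma^{2b})=B$.
- In the second, $\gamma$ is any integer at least $2$, $|C_l|=2\gamma^{n-l}$ and $z=0$. Then $B=\log n_{\rm pat}\le\log(4\gamma^{2b})$.

In both versions $\gamma\ge\frac12e^{B/(2b)}$, so it suffices to prove that $\alpha\le16/\gamma$. Put $H=\nabla^2g(z)$. Note that $\pi_z^i(C_i)\ge1/2$, and that $\pi_z^i(C_l)\le\gamma^{i-l}$ for $l>i$.

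For $t\in\mathbb R^n$, let $u^-(t)$ equal $t_l$ on a fixed half of $C_l$ and $-t_l$ on the other half. It is centered under every $\pi_z^i$, so
$$u^-(t)^\top Hu^-(t)\ge\tfrac12\|t\|^2 .\tag{13}$$
Let $u^+(t)$ equal $t_l$ on all of $C_l$. Bounding its variance under $\pi^i_z$ by its mean squared distance to $t_i$ gives
$$u^+(t)^\top Hu^+(t)\le\sum_{i<l}\gamma^{i-l}(t_l-t_i)^2\le\frac4{\gamma-1}\|t\|^2\le\frac8\gamma\|t\|^2 .\tag{14}$$
A diagonal matrix cannot distinguish these two vectors. Indeed, with $W_l=\sum_{j\in C_l}W_{jj}$,
$$u^\pm(t)^\top Wu^\pm(t)=\sum_lW_lt_l^2 .$$

Let $M$ be the median of $W_1,\dots,W_n$. At least $b+1$ indices have $W_l\le M$. Since $V$ has rank at most $b$, some $t\ne0$ supported on them satisfies $Vu^-(t)=0$. Then (13) and $\alpha H\preceq W+V$ give $\alpha/2\le M$.

Likewise, some $t\ne0$ supported on the indices with $W_l\ge M$ satisfies $Vu^+(t)=0$. Then (14) and $W+V\preceq H$ give $M\le8/\gamma$. Hence $\alpha\le16/\gamma$. ∎

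### A.6 Proof of Corollary 5.1

We stop phase $k$ when $\|p^k\|^2\le\mu\varepsilon/32$. Recall that (7) gives $\alpha\ge1/2\ge\rho$.

*Number of phases.* By Young's inequality and the strong convexity of $F$,
$$E_k\le\frac{\|p^k\|^2}{\alpha\mu}+\frac{\alpha\mu}4\|\theta^k-\theta^*\|^2\le\frac\varepsilon{16}+\frac\alpha2\big(F(\theta^k)-F(\theta^*)\big).$$
Inserting this in (12) and iterating gives $F(\theta^K)-F(\theta^*)\le2^{2-K}\omega+\varepsilon/2$. So $K=\lceil\log_2(8\omega/\varepsilon)\rceil$ phases suffice.

*Smoothness.* Since $S_i$ is nonincreasing in $i$, we have $m_{i_a}\le i_a-i_{a-1}$, with $i_0=0$. Hence $\sum_im_i\le n$. Each diagonal entry of $\nabla^2\tilde f_k$ is a combination of variances of a feature with weights $m_i/n$, so it is at most $1$. In particular, $\nabla\tilde f_k$ is $d$-Lipschitz.

*Initial error of a phase.* By Proposition 4.5, $\nabla\tilde f_k$ is $X^\top$ times a difference of probability vectors, so its norm is at most $2\sqrt d$. The same holds for $s^0$ and for the last term of
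$$s^k=\rho s^{k-1}+p^k+\tfrac1nX^\top\big(\nabla g(z^k)-w^k\big).$$
As $\|p^k\|\le1$, induction gives $\|s^k\|\le6\sqrt d$. So $\Phi_k$ has a subgradient of norm at most $5\sqrt d$ at $0$, and $\Phi_k(0)-\min\Phi_k\le25d/(2\mu)$.

*Inner iterations.* We use the following result of Richtárik and Takáč (2014). Consider the sum of a smooth convex function on $\mathbb R^d$, with coordinate-wise Lipschitz constants $1$ for its gradient, and a separable $\mu$-strongly convex function. A proximal step of size $1$ on a uniformly chosen coordinate multiplies the expected error by at most $1-\mu/(d(1+\mu))$.

Run this method on $\Phi_k$ from $0$. After each sweep of $d$ steps, compute the proximal gradient step $\theta^+$ of size $1/d$ from the current point $\theta$, together with
$$p=d(\theta-\theta^+)+\nabla\tilde f_k(\theta^+)-\nabla\tilde f_k(\theta)\in\partial\Phi_k(\theta^+).$$
The descent inequality $\Phi_k(\theta^+)\le\Phi_k(\theta)-\frac d2\|\theta-\theta^+\|^2$ gives
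$$\|p\|^2\le4d^2\|\theta-\theta^+\|^2\le8d\big(\Phi_k(\theta)-\min\Phi_k\big).$$
Return $(\theta^+,p)$ if $p$ passes the stopping test, and otherwise continue from $\theta$.

By Markov's inequality, more than $T$ sweeps are needed with probability at most $3200\,d^2e^{-\mu T/2}/(\mu^2\varepsilon)$. The expected number of sweeps is thus $O(\mu^{-1}\log(2d/(\mu\varepsilon)))$. Given the past, a sweep and its test cost $O({\rm nnz}(X)+n_{\rm pat}+db)$ in expectation. Adding the cost of Select and Anchor, and multiplying by $K$, gives the result. ∎
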